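\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}

\title{From Convex Minima to Flat and Infinitely Long Branches\\ under Heat Kernel Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian continuation follows the minimizer $x_t$ of the heat regularization $P_tf$ as $t\to0^+$. Jo proved that, under growth conditions and a local profile $f(x)\sim\sum_i|x_i|^a$, this branch is $O(\sqrt t)$ and all Hessian eigenvalues along it are at least of order $\kappa_t=t^{(a-2)/2}$. We determine what survives when the profile is only an upper bound and $f$ is convex. Let $f$ be convex on $\R^n$ with $|x|^2\le f(x)\le K(|x|^a+|x|^2)$, where $1\le a\le2$. We prove that $|x_t|=O(t^{a/4})$ and that, for $t\le1$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ obey three different bounds: $\lambda_1\ge1$, $\lambda_2\ge c/\kappa_t$ and $\lambda_3,\dots,\lambda_n\ge e^{-C\kappa_t}$. For $1<a<2$ and $n\ge2$, all these orders are attained along sequences of scales, up to the constants and a logarithmic factor for $\lambda_2$. We also prove that the branch $(x_t)_{0<t\le1}$ always has finite length when $n\le2$, but can have infinite length when $n\ge3$ and $a\le2-2/(2n-3)$. It has finite length whenever $a>2-2/(2n+1)$, so the critical exponent is $2-1/n+O(n^{-2})$.
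\end{abstract}

\section{Introduction}
A nonsmooth objective $f:\R^n\to[0,\infty)$ is often minimized through its heat regularization
\[
P_tf(x)=\int_{\R^n}G_t(x-y)f(y)\,dy=\E f(x+\sqrt{2t}\,Z),\qquad G_t(y)=(4\pi t)^{-n/2}e^{-|y|^2/(4t)}.
\]
Here $|\cdot|$ is the Euclidean norm and $Z$ is a standard Gaussian vector. Gaussian continuation \cite{MF} removes the bias of this approximation by following a minimizer $x_t$ of $P_tf$ down to $t=0$, along the equation
\begin{equation}\label{eq:cont}
\dot x_t=-H_t^{-1}\,(\partial_t\nabla P_tf)(x_t),\qquad H_t:=\nabla^2P_tf(x_t).
\end{equation}
The spectrum of $H_t$ measures how well this equation is conditioned, and the length of the branch measures how far a path-following method has to travel.

The closest earlier work is that of Jo \cite{Jo}. He assumes quadratic growth, a polynomial tail, and the profile $f(x)=(1+o(1))\sum_i|x_i|^a$ at the origin, with $1\le a\le2$. His conclusion is that, for small $t$,
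\begin{equation}\label{eq:jo}
|x_t|=O(\sqrt t),\qquad H_t\succeq c\,\kappa_tI,\qquad\text{where }\kappa_t:=t^{(a-2)/2}.
\end{equation}
A revised version of \cite{Jo} covers all $a>0$ and other growth orders, and it proves uniqueness and $|x_t|=o(\sqrt t)$. It keeps the profile assumption, which makes $f$ equally sharp in every direction. Typical nonsmooth minima, such as those of $\ell_1$-penalized problems, are sharp in some directions and quadratic in others.

Convexity is the natural substitute for the profile, since the heat flow preserves both convexity and strong convexity. The standard estimates for smoothed convex functions bound the bias and bound the Hessian from above \cite{DBW,NS}. The lower curvature bounds of \cite{Yi} concern a smoothing of $e^{-f}$ and assume local strong convexity. We know of no earlier quantitative lower bound for $H_t$ under convexity and quadratic growth alone.

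We therefore study convex objectives with
\begin{equation}\label{eq:class}
|x|^2\le f(x)\le K\bigl(|x|^a+|x|^2\bigr)\qquad(x\in\R^n),\qquad 1\le a\le2.
\end{equation}
They satisfy the growth and tail assumptions of \cite{Jo}, and near the origin they lie below a multiple of its profile. Their minimizing branch is unique and smooth for all $t>0$. We show that its localization scale is $t^{a/4}$ instead of $\sqrt t$. For $t\le1$, the eigenvalues $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ of $H_t$ fall into three regimes (Theorems~\ref{thm:spectrum} and~\ref{thm:sharp}).

\medskip\noindent
{\bf 1. The largest eigenvalue does not degenerate.} We have $\lambda_1(t)\ge1$. This order is attained by $f(x)=|x|^2$.

\medskip\noindent
{\bf 2. The second eigenvalue degenerates at most polynomially.} We have $\lambda_2(t)\ge c/\kappa_t$, the reciprocal of the rate in \eqref{eq:jo}. This order is attained for $a=1$. For $1<a<2$ it is attained along a sequence of scales, up to a factor $\log\kappa_t$.

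\medskip\noindent
{\bf 3. All other eigenvalues can be exponentially small.} We have $\lambda_n(t)\ge e^{-C\kappa_t}$. For $1<a<2$ and $n\ge3$, there is an objective with $\lambda_3(t)\le e^{-c\kappa_t}$ along a sequence of scales.

\medskip
Thus, for $a<2$ and $n\ge3$, exactly two directions are guaranteed to keep polynomial curvature. In particular, heat regularization can shrink the quadratic growth constant of a convex function exponentially. The Moreau envelope with parameter $t$, by contrast, vanishes at the origin and stays above $|x|^2/(1+2t)$.

The third regime changes the geometry of the branch (Corollary~\ref{cor:length}). In dimensions one and two, $\int_0^1|\dot x_t|\,dt$ is always finite. In dimension $n\ge3$,
\[
\text{it is always finite if } a>2-\frac{2}{2n+1},\qquad\text{and it can be infinite if } a\le2-\frac{2}{2n-3}.
\]
For instance, some convex $f$ on $\R^3$ with $|x|^2\le f(x)\le|x|^2+6|x|^{4/3}$ has an infinitely long branch. Every fixed $a<2$ admits such an example in sufficiently high dimension.

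Infinitely long paths are known elsewhere in convex optimization. Torralba, and then Bolte and Pauwels, found them for Tikhonov regularization (see \cite{BP}), and Ryu \cite{Ryu} found one for the Nesterov flow. Those examples are planar, and quadratic growth is not part of their statements. Ours have quadratic growth and provably need a third dimension. Their mechanism, in which each coordinate sweeps its range several times per sweep of the preceding one, goes back to Klee and Minty \cite{KM}. Our upper bounds on length use two established ideas: approximation by Taylor polynomials in volume estimates \cite{Yomdin}, and B\'ezout's theorem combined with integral geometry, as in the study of central paths \cite{DMS}.

\section{Definitions}
\begin{definition}
For $1\le a\le2$, let $\cC_a^n$ be the set of convex $f:\R^n\to\R$ that satisfy \eqref{eq:class} for some $K\ge1$.
\end{definition}

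These classes are nested: $\cC_b^n\subset\cC_a^n$ when $a\le b$. The letters $c,C$ denote positive constants that depend at most on $n,a,K$ and may change from line to line.

\begin{definition}
For $f\in\cC_a^n$, the \emph{minimizing branch} is $x_t=\operatorname{arg\,min}P_tf$; it is well defined by Lemma~\ref{lem:basic}. Its \emph{length} is $\int_0^1|\dot x_t|\,dt$. We write $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ for the eigenvalues of $H_t$. A statement about $\lambda_j$ presupposes $n\ge j$.
\end{definition}

\begin{remark}\label{rem:scale}
For $0<\rho\le2$, the \emph{rescaling} $F(y)=\rho^{-2}f(\rho y)$ belongs to $\cC_a^n$ and satisfies
\[
|y|^2\le F(y)\le C\rho^{a-2}(1+|y|^2),\qquad P_tF(y)=\rho^{-2}P_{\rho^2t}f(\rho y).
\]
Rescaling divides lengths by $\rho$ and leaves Hessians unchanged. We sometimes use the standard deviation as the parameter and write $Q_\sigma=P_{\sigma^2/2}$.
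\end{remark}

\section{Examples}
The first example shows that a simple convex function can lose curvature at all small scales. The second isolates the device that moves the branch in our main construction.

\begin{example}\label{ex:max}
Let $n\ge2$ and $f(x)=\max\{|x_1|,|x|^2\}$, so that $f\in\cC_1^n$. By symmetry, $x_t=0$. Put $\sigma=\sqrt{2t}$ and $Z=(Z_1,Z')$. For $j\ge2$, Gaussian integration by parts gives
\[
(H_t)_{jj}=\sigma^{-1}\E\bigl[Z_j\,\partial_jf(\sigma Z)\bigr]=2\,\E\bigl[Z_j^2\,\mathbf 1_{\{|Z_1|<\sigma|Z|^2\}}\bigr].
\]
On the indicated event, either $|Z_1|<2\sigma|Z'|^2$ or $|Z_1|>1/(2\sigma)$. Hence $\lambda_2(t)\le\sum_{j\ge2}(H_t)_{jj}\le C\sqrt t=C/\kappa_t$ for $t\le1$.
\end{example}

\begin{example}\label{ex:valley}
Let $p=\Prob(|Z_1|>1)=0.317\ldots$ and $L,\theta>0$. The convex function
\[
v(s,w)=L(|s|-1-\theta w)_++pL\theta w
\]
describes a valley that widens as its floor rises. We have
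\[
\partial_sQ_\sigma v(0,w)=0,\qquad \partial_wQ_\sigma v(0,w)=L\theta\bigl[p-\Prob(\sigma|Z_1|>1+\theta w)\bigr].
\]
So $Q_\sigma v$ is minimized at $(0,(\sigma-1)/\theta)$. When $\theta$ is small, a small change of $\sigma$ moves the minimizer a long way across an affine part of the objective.
\end{example}

\section{Main results}
In the first three subsections, $f\in\cC_a^n$ and $1\le a\le2$.

\subsection{Existence and localization of the branch}
\begin{lemma}\label{lem:basic}
For every $t>0$, the function $P_tf$ has a positive definite Hessian everywhere. It has a unique minimizer $x_t$, which depends smoothly on $t$. For $0<t\le1$,
\[
|x_t|\le Ct^{a/4},\qquad \operatorname{tr}H_t\ge n,\qquad \lambda_n(t)\ge e^{-C\kappa_t}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$. By convexity, $\mu=\partial_v^2f$ is a nonnegative measure, and $\partial_v^2P_tf=G_t*\mu$. Let $t\le1$ and $\rho=2\sqrt K\,t^{a/4}$. If $y\perp v$ and $|y|\le\sqrt t$, then $f(y)\le\rho^2/2$ and $f(y\pm\rho v)\ge\rho^2$. The slope of $s\mapsto f(y+sv)$ therefore increases by at least $\rho$ across $[-\rho,\rho]$. Integrating over $y$ gives
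\begin{equation}\label{eq:mass}
\mu\bigl(\{y+sv:\ y\perp v,\ |y|\le\sqrt t,\ |s|\le\rho\}\bigr)\ge c\rho\,t^{(n-1)/2}\ge ct^{n/2}.
\end{equation}
In particular $\mu\neq0$, so $\nabla^2P_tf\succ0$ for all $t>0$. Jensen's inequality gives $P_tf\ge f$, so $P_tf$ is coercive. Existence and uniqueness of $x_t$ follow, and the implicit function theorem gives smoothness and \eqref{eq:cont}.

For $t\le1$ we have $|x_t|^2\le f(x_t)\le P_tf(x_t)\le P_tf(0)\le Ct^{a/2}$. The cylinder in \eqref{eq:mass} thus lies within distance $Ct^{a/4}$ of $x_t$, and on it $G_t(x_t-\cdot)\ge ct^{-n/2}e^{-C\kappa_t}$. Since $\kappa_t\ge1$, this proves the bound on $\lambda_n$.

Finally, let $Y=x_t+\sqrt{2t}\,Z$, so that $\E\nabla f(Y)=0$. Convexity and $f(0)=0$ give $y\cdot\nabla f(y)\ge f(y)\ge|y|^2$ almost everywhere. Integrating by parts,
\[
2t\operatorname{tr}H_t=\E[(Y-x_t)\cdot\nabla f(Y)]=\E[Y\cdot\nabla f(Y)]\ge\E|Y|^2\ge2nt.\qedhere
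\]
\end{proof}

\begin{remark}\label{rem:twosided}
Suppose that also $f(x)\ge b|x|^a$ for some $b>0$. With constants depending on $b$, the same proof gives $|x_t|\le C\sqrt t$. It also allows $\rho=C\sqrt t$, with a slope increase of at least $ct^{(a-1)/2}$. Both conclusions in \eqref{eq:jo} follow. For convex objectives, therefore, two-sided comparability with $|x|^a$ can replace the exact profile.
\end{remark}

\subsection{Hessian lower bounds in a second direction}
The next lemma says that curvature cannot be concentrated in one direction. On each line in that direction, we find a point whose gradient is close to the mean gradient on the line. If the transverse curvature were too small, these gradients would all be small, which quadratic growth forbids.

We use the Gaussian $L^1$ Poincar\'e inequality \cite{Pisier}. If $W$ is Gaussian with identity covariance, and $h$ is a real $C^1$ function whose gradient has polynomial growth, then
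\begin{equation}\label{eq:poincare}
\E|h(W)-\E h(W)|\le\sqrt{\pi/2}\;\E|\nabla h(W)|.
\end{equation}

\begin{lemma}\label{lem:line}
Let $n\ge2$ and $L\ge1$, and write $y=(s,w)\in\R\times\R^{n-1}$. Let $g$ be smooth, with derivatives of polynomial growth, such that $\nabla^2g\succ0$ and
\[
|y|-\tfrac14\le|\nabla g(y)|\le L(1+|y|)\qquad(y\in\R^n).
\]
Let $Y=(S,W)$ be Gaussian with identity covariance and any mean. If $\E\nabla g(Y)=0$, then
\[
\varepsilon:=\E\Delta_wg(Y)\ge c/L,
\]
where $c$ depends only on $n$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the density of $S$ and $s_0$ its mean.

\emph{Step 1: estimates on one line.} Fix $w$ and set
\[
\bar G(w)=\E\nabla g(S,w),\qquad \alpha(w)=\E g_{ss}(S,w),\qquad \beta(w)=\E\Delta_wg(S,w).
\]
The function $\phi(s)=g_s(s,w)-\bar G_1(w)$ is strictly increasing and $\E\phi(S)=0$. It has a unique zero $\hat s$, which depends continuously on $w$. Put $\hat y=(\hat s,w)$ and $M=M(w)=1+|\hat y|$. Then $|\phi(\hat s+u)|\le L(2M+|u|)$ for all $u$.

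After reflecting this line if necessary, we may assume $\delta:=s_0-\hat s\ge0$. Then $\gamma(\hat s-u)\le\gamma(\hat s)e^{-u^2/2}$ for $u\ge0$. Since $\phi(S)$ has mean zero,
\begin{equation}\label{eq:phi}
\E|\phi(S)|=2\int_0^\infty|\phi(\hat s-u)|\,\gamma(\hat s-u)\,du\le CLM\gamma(\hat s).
\end{equation}
Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:alpha}
\begin{aligned}
\alpha(w)=\E[(S-s_0)\phi(S)]&\le\bigl(\E|\phi(S)|\bigr)^{1/2}\bigl(\E[(S-s_0)^2|\phi(S)|]\bigr)^{1/2}\\
&\le CL\bigl(Me^{-\delta^2/2}(M+\delta)\bigr)^{1/2}\le CLM.
\end{aligned}
\end{equation}

Define $q(s)=\Prob(S>s)$ for $s>\hat s$ and $q(s)=\Prob(S<s)$ for $s<\hat s$. The Mills ratio $\Prob(S>s)/\gamma(s)$ is decreasing and $\Prob(S<s)/\gamma(s)$ is increasing. Hence $q/\gamma\le1/\gamma(\hat s)$. The first component of $\bar G(w)-\nabla g(\hat y)$ vanishes, so Fubini's theorem gives
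\[
|\bar G(w)-\nabla g(\hat y)|\le\int|\nabla_wg_s|\,q\,ds,\qquad \int g_{ss}\,q\,ds=\E|\phi(S)|.
\]
Convexity gives $|\nabla_wg_s|^2\le g_{ss}\,\Delta_wg$. By Cauchy--Schwarz and \eqref{eq:phi},
\[
|\bar G(w)-\nabla g(\hat y)|^2\le\int\Delta_wg\;\gamma\,ds\int g_{ss}\frac{q^2}{\gamma}\,ds\le\beta(w)\,\frac{\E|\phi(S)|}{\gamma(\hat s)}\le CLM\beta(w).
\]
The lower bound on $|\nabla g(\hat y)|$ now yields
\begin{equation}\label{eq:M}
M(w)-\tfrac54\le|\bar G(w)|+\sqrt{CLM(w)\beta(w)}.
\end{equation}

\emph{Step 2: averaging over the lines.} By \eqref{eq:M}, $M\le C(1+|\bar G|+L\beta)$, so $\bar M=\E M(W)$ is finite. Moreover,
\[
\bar M\ge1+\E|W|\ge1+\sqrt{2/\pi}>5/3,
\]
and hence $\bar M-5/4\ge\bar M/4$.

Each component $\bar G_i(W)$ has mean zero, and $|\nabla_w\partial_ig|^2\le\partial_i^2g\,\Delta_wg$. By \eqref{eq:poincare} and \eqref{eq:alpha},
\[
\E|\bar G_i(W)|\le C\sqrt{\varepsilon\,\E\partial_i^2g(Y)}\le C\sqrt{\varepsilon(L\bar M+\varepsilon)}.
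\]
Taking expectations in \eqref{eq:M} and using $\E\beta(W)=\varepsilon$, we obtain $\bar M^2\le C\varepsilon(L\bar M+\varepsilon)$. Thus either $\varepsilon\ge1$, or $1\le\bar M\le C\varepsilon L$.
\end{proof}

\begin{theorem}\label{thm:spectrum}
Let $f\in\cC_a^n$ with $1\le a\le2$. For $0<t\le1$,
\[
|x_t|\le Ct^{a/4},\qquad\lambda_1(t)\ge1,\qquad\lambda_2(t)\ge c/\kappa_t,\qquad\lambda_n(t)\ge e^{-C\kappa_t}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, only the bound on $\lambda_2$ remains. Choose $0<\eta\le t/2$ with $P_\eta f(0)\le t/16$. Put $\rho^2=2(t-\eta)\in[t,2t]$ and $g(y)=\rho^{-2}P_\eta f(\rho y)$. Then $g$ is smooth, its derivatives have polynomial growth, and
\[
\nabla^2g\succ0,\qquad g(0)\le\tfrac1{16},\qquad |y|^2\le g(y)\le C\kappa_t(1+|y|^2).
\]
Convexity gives $y\cdot\nabla g(y)\ge|y|^2-1/16$, which implies $|\nabla g(y)|\ge|y|-1/4$. It also gives $(1+|y|)|\nabla g(y)|\le\sup_{B(y,1+|y|)}g$, which implies $|\nabla g(y)|\le C\kappa_t(1+|y|)$.

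For $Y=x_t/\rho+Z$, the semigroup property shows that $\E\nabla g(Y)=0$ and $\E\nabla^2g(Y)=H_t$. Rotate the coordinates so that the first axis is an eigenvector for $\lambda_1$. Lemma~\ref{lem:line} then gives $\lambda_2+\dots+\lambda_n\ge c/\kappa_t$.
\end{proof}

\subsection{Upper bounds on the length of the branch}
Inserting the bound on $\lambda_n$ into \eqref{eq:cont} would give an exponentially large bound on the length. Analyticity allows us to pay only a power of $\log(1/\lambda_n)$.

\begin{lemma}\label{lem:bezout}
Let $F\in\cC_a^n$ have minimizing branch $y_t$. Let $z\in\R^n$ and $1\le r\le\sqrt D$. Suppose that
\[
F(z+y)\le e^D(1+|y|^2)\quad(y\in\R^n),\qquad \nabla^2P_tF(y_t)\succeq e^{-D}I\quad(1\le t\le2).
\]
Put $J=\{t\in(1,2):|y_t-z|<r\}$. Then $\int_J|\dot y_t|\,dt\le CrD^n$, where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Use coordinates centered at $z$. The convolution formula extends $V(t,y)=\nabla P_tF(y)$ holomorphically to a neighborhood of the polydisc $|t-3/2|\le1$, $|y_i|\le4r$. On this polydisc $\operatorname{Re}(1/t)\ge2/5$ and $|1/t|\le2$. Hence, for real $\xi$,
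\[
\operatorname{Re}\frac{\sum_i(y_i-\xi_i)^2}{4t}\ge\frac{|\xi|^2}{20}-Cr^2,
\]
and so $|V|\le e^{CD}$ there.

Let $V_N$ be the Taylor polynomial of $V$ at $(3/2,0)$, of total degree at most $N$. The real box $[1,2]\times[-2r,2r]^n$ lies in the polydisc of half the size. On this box, Cauchy's estimates give
\[
\|V\|_{C^2}\le e^{C_1D},\qquad\|V-V_N\|_{C^2}\le\delta:=e^{C_1D}(3/4)^N,
\]
with $C_1=C_1(n)$. Take $N=\lceil C_2D\rceil$, where $C_2=C_2(n)$ is large enough for the inequalities below.

For $t\in J$, put $H=\nabla_yV(t,y_t)$. Consider the map $y\mapsto y-H^{-1}V_N(t,y)$ on the ball $|y-y_t|\le4e^D\delta$, whose radius is less than one. This map moves the center by at most $e^D\delta$. Its derivative has norm at most
\[
Ce^D\bigl(\delta+4e^{(C_1+1)D}\delta\bigr)\le\tfrac12.
\]
By the contraction principle, $V_N(t,\cdot)$ has exactly one zero $\tilde y_t$ in the ball, and
\[
|\tilde y_t-y_t|\le2e^D\delta,\qquad\|\nabla_yV_N(t,\tilde y_t)^{-1}\|\le2e^D.
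\]
Uniqueness and the implicit function theorem show that $\tilde y_t$ is smooth on $J$. Comparing $\dot y=-(\nabla_yV)^{-1}\partial_tV$ with the same formula for $V_N$ gives $|\dot{\tilde y}_t-\dot y_t|\le e^{CD}\delta$, with $C$ independent of $C_2$. So we may assume that this difference is at most one.

Fix a coordinate $i$ and a regular value $h$ of $t\mapsto(\tilde y_t)_i$. Each preimage of $h$ gives a nonsingular solution of the system $V_N(t,y)=0$, $y_i=h$, which has $n+1$ equations and $n+1$ unknowns. By B\'ezout's theorem, the number of nonsingular solutions is at most the product of the degrees, hence at most $N^n$. Almost every $h$ is a regular value, and only $|h|\le2r$ can occur. The area formula gives $\int_J|(\dot{\tilde y}_t)_i|\,dt\le4rN^n$. Summing over $i$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f\in\cC_a^n$ with $1\le a\le2$, and let $0<\tau\le1/2$. Then
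\[
\int_\tau^{2\tau}|\dot x_t|\,dt\le C\sqrt\tau\,\kappa_\tau^{\,n+1/2}.
\]
If $n\le2$, the integral is at most $C\tau^{a/4}\log^4(2+\kappa_\tau)$.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_\tau$. Let $F$ be the rescaling of $f$ with $\rho=\sqrt\tau$, and let $y_t$ be its minimizing branch. The integral equals $\sqrt\tau\int_1^2|\dot y_t|\,dt$. We have $F(y)\le C\kappa(1+|y|^2)$, and Theorem~\ref{thm:spectrum} gives $|y_t|\le C\sqrt\kappa$ for $1\le t\le2$. By the same theorem, Lemma~\ref{lem:bezout} applies with $z=0$, $D=C\kappa$ and $r=\sqrt D$. This proves the first bound.

If $n\le2$, the smallest eigenvalue is at least $c/\kappa$. Lemma~\ref{lem:bezout} then applies with $r=1$, $D=C\log(2+\kappa)$ and any $|z|\le C\sqrt\kappa$. Each such unit ball contains length at most $CD^n$. For $n=1$, at most $C\sqrt\kappa$ balls cover the branch, and the claim follows.

For $n=2$ we need an economical covering. The minimal value $m(t)=P_tF(y_t)$ lies in $[1,C\kappa]$. Divide $[1,2]$ into at most $CD$ nonempty sets of the form $\{t:M\le m(t)<2M\}$, where $M\ge1$ is a power of two. On one such set, $y_t$ belongs to the convex set $\Sigma=\{F\le2M\}\subset B(0,C\sqrt\kappa)$.

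Suppose that $\Sigma$ contains a disc $B(z,\varrho)$. Since $F$ is convex and $F(0)=0$, we have $F\le M/2$ on $B(z/4,\varrho/4)$. For $t$ in the chosen set, the Gaussian tail bound gives
\[
M\le P_tF(z/4)\le M/2+C\kappa^2e^{-c\varrho^2}.
\]
So the inradius of $\Sigma$ is at most $C\sqrt D$. Its perimeter is at most $C\sqrt\kappa$, and the area of a planar convex set is at most its inradius times its perimeter. By Steiner's formula, the unit neighborhood of $\Sigma$ has area at most $C\sqrt{\kappa D}$. A maximal $1$-separated subset of $\Sigma$ therefore gives a cover by at most $C\sqrt{\kappa D}$ unit discs. Altogether,
\[
\int_1^2|\dot y_t|\,dt\le CD\cdot\sqrt{\kappa D}\cdot D^2\le C\sqrt\kappa\,D^4.
\]
Since $\sqrt{\tau\kappa}=\tau^{a/4}$, the proof is complete.
\end{proof}

\subsection{A flat and winding branch at one scale}
We now place the valley of Example~\ref{ex:valley} above the paraboloid $|y|^2$ and add an exponentially small convex perturbation to its floor. Let $n\ge2$, $d=n-2$ and $\Lambda=400n$. Throughout this subsection, $L$ is sufficiently large in terms of $n$, constants depend only on $n$, and $k>0$ satisfies
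\begin{equation}\label{eq:k}
\log L\le k^2\le L/(100\Lambda^2).
\end{equation}
With $p=\Prob(|Z_1|>1)$, put
\[
r=\Lambda k,\qquad\theta=\frac{4r}{pL},\qquad A=e^{4k^2},\qquad\eta_j=e^{-3kr}A^{-3j}\quad(0\le j\le d).
\]
Note that $r^2\le L/100$ and $r\theta<0.13$. Let $z=2re_2$, and use the coordinates $y-z=(s,w_0,\dots,w_d)$. Define
\begin{align*}
\Gamma(y)&=L(|s|-1-\theta w_0)_+,\\
\ell(y)&=|y|^2+r^2-|y-z|^2=4rw_0+5r^2,\\
\Psi(y)&=\sum_{j=0}^d\eta_j\cosh(kw_j)-A\sum_{j=1}^d\eta_jw_j\cos(kw_{j-1}).
\end{align*}
Let $h=\max\{|y|^2,\ell+\Psi\}$ on $B(z,3r/2)$ and $h=|y|^2$ elsewhere. Finally, set $g=h+\Gamma$.

\begin{lemma}\label{lem:block}
The function $g$ is convex and even in $y_1$. Moreover:
\begin{enumerate}
\item[(i)] $g(y)=|y|^2$ for $|y|\le1/2$, and $0\le g(y)-|y|^2\le3L|y|$ for all $y$;
\item[(ii)] on $B(z,r/2)$, we have $g=\Gamma+\ell+\Psi\ge|y|^2+1$.
\end{enumerate}
\end{lemma}

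\begin{proof}
For a vector $v$ with $w$-components $v_j$,
\[
\nabla^2\Psi[v,v]=k^2\sum_{j=0}^d\eta_j\cosh(kw_j)v_j^2+A\sum_{j=1}^d\eta_j\bigl(2k\sin(kw_{j-1})v_{j-1}v_j+k^2w_j\cos(kw_{j-1})v_{j-1}^2\bigr).
\]
We have $A\eta_j=A^{-1/2}\sqrt{\eta_{j-1}\eta_j}=A^{-2}\eta_{j-1}$. On $B(z,3r/2)$, the second term is therefore at most $Ck^2rA^{-1/2}\sum_j\eta_jv_j^2$ in absolute value, and the first term dominates it. So $\Psi$ is convex on this ball. Also $|\Psi|\le1$ there, by the choice of $\eta_0$.

It follows that $\ell+\Psi<|y|^2$ for $5r/4\le|y-z|<3r/2$. Thus $h$ is convex near every point, hence convex, and so is $g$. Evenness is clear.

The ball $B(z,3r/2)$ lies in $\{|y|\ge r/2\}$, and on it $0\le h-|y|^2\le r^2+1\le L|y|$. Furthermore,
\[
|s|-1-\theta w_0\le(1+\theta)|y|-1+2r\theta\le(1+\theta)|y|-0.74.
\]
So $\Gamma$ vanishes for $|y|\le1/2$, and $\Gamma\le2L|y|$ everywhere. This proves (i). On $B(z,r/2)$ we have $\ell+\Psi\ge|y|^2+3r^2/4-1$, which proves (ii).
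\end{proof}

The next proposition allows $g$ to be altered away from $z$. This will let us combine infinitely many scales.

\begin{proposition}\label{prop:block}
Let $F\in\cC_a^n$ be even in $y_1$. Suppose that $F=g$ on $B(z,r/2)$ and that $F(y)\le7L(1+|y|^2)$ everywhere. Let $y(\sigma)$ minimize $Q_\sigma F$. Then $|y(1)|\ge r$, and the eigenvalues of $\nabla^2Q_1F(y(1))$ satisfy
\[
\lambda_2\le Ck^2/L,\qquad\lambda_3\le e^{-k^2}.
\]
Moreover, $\int_{0.9}^{1.1}|y'(\sigma)|\,d\sigma\ge ck^{2n-3}$.
\end{proposition}

\begin{proof}
Write $\sigma=1+\theta\xi$ with $|\xi|\le2k$, and put $U=Q_\sigma F$. We work on the box
\[
R=\{s=0,\ |w_j|\le4k\text{ for }0\le j\le d\}\subset B(z,r/4).
\]
Since $\theta k<0.13/\Lambda$, both $\sigma$ and the values of $1+\theta w_0$ on $R$ lie in $[0.9,1.1]$.

\emph{Step 1: the far field.} Let $\zeta=F-\Gamma-\ell-\Psi$. For $y\in R$, we have $\zeta(y+v)=0$ when $|v|<r/4$, and $|\zeta(y+v)|\le CL^2e^{k|v|}$ for all $v$. The kernel of $Q_\sigma$ and its first two derivatives are bounded by $Ce^{-|v|^2/3}$. Also, $k|v|\le|v|^2/12$ when $|v|\ge r/4$. Hence, on $R$,
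\begin{equation}\label{eq:far}
|\nabla Q_\sigma\zeta|+\|\nabla^2Q_\sigma\zeta\|\le CL^2\int_{|v|\ge r/4}e^{-|v|^2/4}\,dv\le Ce^{(2-\Lambda^2/128)k^2}\le\eta_d.
\end{equation}
Here we used $L\le e^{k^2}$, $\eta_d=e^{-(3\Lambda+12d)k^2}$ and $\Lambda^2/128\ge3\Lambda+12d+3$.

\emph{Step 2: the gradient.} We have $Q_\sigma\ell=\ell$ and
\[
Q_\sigma\Psi=e^{k^2\sigma^2/2}\sum_{j=0}^d\eta_j\cosh(kw_j)-Ae^{-k^2\sigma^2/2}\sum_{j=1}^d\eta_jw_j\cos(kw_{j-1}).
\]
On $R$, the first two derivatives of $Q_\sigma\Psi$ are bounded by $Ck^3e^{5k^2}\eta_0$. Together with \eqref{eq:far}, this gives
\begin{equation}\label{eq:small}
|\nabla Q_\sigma(\Psi+\zeta)|+\|\nabla^2Q_\sigma(\Psi+\zeta)\|\le e^{-3k^2}\le L^{-3}\qquad\text{on }R.
\end{equation}
By symmetry, $\partial_sU=0$ on $R$. Since $4r=pL\theta$, the other derivatives on $R$ are
\begin{align}
\partial_{w_0}U&=L\theta\Bigl[p-\Prob\Bigl(|Z_1|>1+\frac{\theta(w_0-\xi)}{\sigma}\Bigr)\Bigr]+\epsilon_0,&&|\epsilon_0|\le L^{-3},\label{eq:w0}\\
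\eta_j^{-1}\partial_{w_j}U&=ke^{k^2\sigma^2/2}\sinh(kw_j)-Ae^{-k^2\sigma^2/2}\cos(kw_{j-1})+\epsilon_j,&&|\epsilon_j|\le2,\label{eq:wj}
\end{align}
for $1\le j\le d$. The error $\epsilon_j$ has two parts. The far field contributes at most $\eta_d/\eta_j\le1$. If $j<d$, the term containing $w_{j+1}$ contributes at most $4k^2A^{-2}\le1$.

\emph{Step 3: the location of the minimizer.} The main term in \eqref{eq:w0} has the sign of $w_0-\xi$. Its absolute value is at least $cL\theta^2|w_0-\xi|\ge c|w_0-\xi|/L$. So $\partial_{w_0}U$ has the sign of $w_0-\xi$ whenever $|w_0-\xi|\ge1$. At $w_j=\pm4k$, the first term in \eqref{eq:wj} exceeds $A+2$ in absolute value, so $\partial_{w_j}U$ has the sign of $w_j$.

The outward derivative of $U$ is thus positive on every face of $R$. The minimum of $U$ over $R$ is attained in the relative interior, and it is a critical point of $U$ because $\partial_sU=0$. By convexity, this point is $y(\sigma)$. Therefore $y(\sigma)\in R$ and $|w_0(\sigma)-\xi|<1$. In particular, $|y(1)|\ge r$.

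\emph{Step 4: the eigenvalues.} At points of $R$, the Hessian of $Q_\sigma(\Gamma+\ell)$ in the variables $w_0,\dots,w_d$ has just one nonzero entry. This is the $(w_0,w_0)$ entry, and it is at most $CL\theta^2\le Ck^2/L$. By \eqref{eq:small}, the Rayleigh quotient of $\nabla^2U$ is at most $Ck^2/L$ on the span of the $w$-directions. On the span of the directions $w_1,\dots,w_d$, it is at most $e^{-3k^2}$. These subspaces have codimensions one and two, so the Courant--Fischer principle gives both eigenvalue bounds.

\emph{Step 5: the length.} Along the branch, the right side of \eqref{eq:wj} vanishes. If $\cos(kw_{j-1})=1$ and $w_j\le k$, that side would be at most $ke^{2k^2}-e^{3k^2}+2<0$. This and the symmetric argument show that
\begin{equation}\label{eq:force}
\cos(kw_{j-1}(\sigma))=\pm1\quad\Longrightarrow\quad\pm w_j(\sigma)>k.
\end{equation}
Call a parameter interval a \emph{sweep} of $w_j$ if $w_j$ takes the values $k$ and $-k$ at its two endpoints. By Step~3, $w_0$ has a sweep as $\xi$ runs through $[-2k,2k]$.

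During a sweep of $w_{j-1}$, consider the first times at which $kw_{j-1}$ reaches the successive multiples of $\pi$ in $[-k^2,k^2]$. By \eqref{eq:force}, there is a sweep of $w_j$ between any two consecutive such times. Each sweep of $w_{j-1}$ thus contains at least $2\lfloor k^2/\pi\rfloor\ge k^2/2$ sweeps of $w_j$ with disjoint interiors. By induction, the total variation of $w_d$ is at least $2k(k^2/2)^d\ge ck^{2n-3}$.
\end{proof}

\subsection{Sharpness and branches of infinite length}
\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $1<a<2$. There are a convex $f$ with $|x|^2\le f(x)\le|x|^2+6|x|^a$ and a sequence $t_i\to0^+$ with the following properties.
\begin{itemize}
\item For odd $i$, we have $\lambda_2(t_i)\le C\kappa_{t_i}^{-1}\log\kappa_{t_i}$.
\item For even $i$, we have
\[
|x_{t_i}|\ge ct_i^{a/4},\qquad\int_{t_i/2}^{2t_i}|\dot x_t|\,dt\ge c\sqrt{t_i}\,\kappa_{t_i}^{\,n-3/2},
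\]
and, if $n\ge3$, also $\lambda_3(t_i)\le\exp(-c\kappa_{t_i})$.
\end{itemize}
\end{theorem}

\begin{proof}
Given a small $\rho_i>0$, put $L_i=\rho_i^{a-2}$. Let $k_i^2=\log L_i$ for odd $i$ and $k_i^2=L_i/(100\Lambda^2)$ for even $i$. Both choices satisfy \eqref{eq:k}. Denote the corresponding objects of the previous subsection by $r_i,z_i,g_i$.

Starting from a sufficiently small $\rho_1$, choose $\rho_i\downarrow0$ inductively so that
\begin{equation}\label{eq:sep}
3r_{i+1}\rho_{i+1}\le\rho_i/2,\qquad9r_i\,\rho_{i+1}^{a-1}\le\rho_i.
\end{equation}
This is possible because $r_{i+1}\rho_{i+1}\le\rho_{i+1}^{a/2}$ and $a>1$. Define
\[
f_i(x)=\rho_i^2g_i(x/\rho_i),\qquad f=\sup_if_i.
\]
By Lemma~\ref{lem:block}(i), the function $f_i-|x|^2$ vanishes for $|x|\le\rho_i/2$ and lies between $0$ and $3\rho_i^{a-1}|x|$. It is therefore at most $6|x|^a$. So $f$ is convex, is even in $x_1$, and satisfies the stated bounds.

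We claim that $f=f_i$ on $\rho_iB(z_i,r_i/2)$. On this ball, $|x|\le3r_i\rho_i$. For $l<i$, the first condition in \eqref{eq:sep} gives $f_l(x)=|x|^2$. For $l>i$, the second condition and Lemma~\ref{lem:block}(ii) give
\[
f_l(x)\le|x|^2+9\rho_{i+1}^{a-1}r_i\rho_i\le|x|^2+\rho_i^2\le f_i(x).
\]
This proves the claim.

The rescaling $F(y)=\rho_i^{-2}f(\rho_iy)$ thus equals $g_i$ on $B(z_i,r_i/2)$, and $F(y)\le|y|^2+6L_i|y|^a\le7L_i(1+|y|^2)$. Proposition~\ref{prop:block} applies to it. Put $t_i=\rho_i^2/2$. Then $L_i\le\kappa_{t_i}\le2L_i$ and $x_{\sigma^2t_i}=\rho_iy(\sigma)$. Since rescaling preserves Hessians, substituting the two choices of $k_i$ gives all the assertions.
\end{proof}

\begin{corollary}\label{cor:length}
Let $1\le a\le2$.
\begin{enumerate}
\item[(i)] If $n\le2$ or $a>2-\frac{2}{2n+1}$, the minimizing branch of every $f\in\cC_a^n$ has finite length.
\item[(ii)] If $n\ge3$ and $a\le2-\frac{2}{2n-3}$, the minimizing branch of some $f\in\cC_a^n$ has infinite length.
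\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), Theorem~\ref{thm:upper} bounds the length over $[\tau,2\tau]$ by a constant times a positive power of $\tau$. Sum over $\tau=2^{-j}$.

For (ii), the nesting of the classes reduces the claim to $a=2-2/(2n-3)$, which lies in $(1,2)$. For this exponent, $\sqrt t\,\kappa_t^{\,n-3/2}=1$. The branch in Theorem~\ref{thm:sharp} then has length at least $c$ over each of infinitely many disjoint intervals.
\end{proof}

\begin{remark}
The exponents in Theorem~\ref{thm:spectrum} are also optimal at $a=1$ when $n\ge2$. For $\lambda_2$, this is Example~\ref{ex:max}. For the localization exponent $1/4$, and for the exponent $1/2$ in $\lambda_3\ge\exp(-Ct^{-1/2})$, apply Theorem~\ref{thm:sharp} with an exponent $b>1$ close to $1$ and use $\cC_b^n\subset\cC_1^n$.

At $a=2$ the Hessian is uniformly positive, but for $n\ge3$ its lower bound can be exponentially small in $K$. Indeed, the function $g$ of Lemma~\ref{lem:block} satisfies $|y|^2\le g\le7L|y|^2$. With the largest admissible $k$, Proposition~\ref{prop:block} applied to $F=g$ gives $\lambda_3\le e^{-cL}$.
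\end{remark}

\section{Discussion}
For convex objectives, the estimates \eqref{eq:jo} rest on the agreement between the upper and lower growth orders. When the orders agree, the exact profile is unnecessary (Remark~\ref{rem:twosided}). When the lower order is $2$ and the upper order is any $a<2$, the minimizer can drift many standard deviations along a valley. There the objective can be almost affine in all directions but one. The valley walls force curvature across the valley and, more weakly, along it. The remaining directions may receive only exponentially small curvature.

The obstructions to continuation discussed in \cite{Jo} are the loss of invertibility at a positive scale and competition between branches. Neither occurs here. The branch is unique, smooth, globally minimizing and convergent, and its Hessian is invertible for every $t>0$. Even so, it cannot always be traversed to its endpoint in finite time at bounded speed. This concerns the exact path. It is not a complexity lower bound for methods that cut across it.

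We have not determined the exact critical exponent for finite length in a fixed dimension $n\ge3$. It lies between $2-2/(2n-3)$ and $2-2/(2n+1)$. We also leave open whether the logarithm in the second-eigenvalue example is necessary for $1<a<2$.

\section{Conclusions}
For convex objectives satisfying \eqref{eq:class} with $1\le a<2$, heat regularization guarantees constant curvature in one direction, polynomial curvature in a second, and only exponentially small curvature in the rest. The exponents in these bounds are optimal. Three is the smallest dimension in which the minimizing branch of such an objective can have infinite length, and the critical exponent for this behavior is $2-1/n+O(n^{-2})$.

\end{document}
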